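\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Bg}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
\textbf{Arbitrary Rank Perturbations of Heavy-Tailed Wigner Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let \(A\in\R^{n\times n}\) be symmetric, with \((a_{ij})_{i\le j}\) i.i.d.\ and regularly varying of index \(\alpha\in(0,4]\), centered if \(\alpha>1\) and of unit variance if \(\alpha>2\). Diaconu found limiting laws for the largest eigenvalue of rank one perturbations of \(A\) with symmetrically distributed entries. We treat \(A+D\) for every deterministic symmetric \(D\), with no condition on its rank, norm or eigenvectors, and no symmetry of the entry law. There are an explicit edge \(\Ed\) and an explicit resolvent \(G(t)\) of \(D\) such that, for any \(\delta>0\) and \(w_n=n^{\max(0,2/\alpha-1)+\delta}\), we have \(\lambda_1(A+D)\ge\Ed-w_n\) with high probability, and
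\[\Pb(\lambda_1(A+D)\le t)=\exp\Big(-\sum_{i<j}\Pb\big(a_{ij}^2G_{ii}(t)G_{jj}(t)>1\big)\Big)+o(1)\]
uniformly in \(D\) and \(t\ge\Ed+w_n\). The exponent \(\max(0,2/\alpha-1)\) is optimal. The formula gives limiting laws for full rank perturbations, which can depend on their eigenvectors, and a second order law for supercritical spikes of polynomially growing multiplicity \(o(n)\) when \(\Pb(|a_{11}|>x)\sim cx^{-4}\). For power tails with \(\alpha\in(2,4)\), it also gives a deformed Fr\'echet law for compressions of \(A\) to evenly spread subspaces of dimension of order \(n^{2-4/\alpha}\).
\end{abstract}

\section{Introduction}\label{intro}

A basic question about a large random matrix is how its extreme eigenvalues respond when a deterministic matrix is added to it. Let \(A=(a_{ij})\in\R^{n\times n}\) be symmetric with \((a_{ij})_{1\le i\le j\le n}\) i.i.d., their law not depending on \(n\), and write \(\lambda_1\ge\lambda_2\ge\dots\) for the eigenvalues of a symmetric matrix. For standardized light-tailed entries, \(\theta\ge0\) and a unit vector \(v\), the largest eigenvalue of \(n^{-1/2}A+\theta vv^T\) tends to \(f(\theta)\), where
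\[f(x)=\begin{cases}2,&0\le x\le1,\\ x+x^{-1},&x\ge1.\end{cases}\]
This is the additive form, due to P\'ech\'e~\cite{peche} in the Gaussian case, of the transition of Baik et al.~\cite{bbp}. See Capitaine et al.~\cite{cdf} for other laws, and Geng et al.~\cite{geng} for variance profiles. When the perturbation has large rank, \(f\) gives way to the subordination function of a free convolution (Biane~\cite{biane}, Capitaine et al.~\cite{cdff}, Lee and Schnelli~\cite{leeschnelli}). For bounded or Gaussian entries, the inequalities of Brailovskaya and van Handel~\cite{bvh} and Bandeira et al.~\cite{bcsvh} locate \(\lambda_1(A+D)\) for every symmetric \(D\). Their error terms are of order at least \(n^{1/4}\) in this normalization.

With heavy tails, single entries create the largest eigenvalues. Suppose \(\Pb(|a_{11}|>x)\) is regularly varying with index \(-\alpha\), \(\alpha\in(0,4)\), and let
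\[b_n=\inf\{x>0:\Pb(|a_{11}|\ge x)\le2n^{-2}\}=n^{2/\alpha+o(1)}.\]
Soshnikov~\cite{soshnikov} and Auffinger et al.~\cite{auffinger} proved \(\lambda_1(b_n^{-1}A)\Rightarrow E_\alpha\), where \(\Pb(E_\alpha\le x)=\exp(-x^{-\alpha})\) and the entries are centered if \(\alpha\ge2\). For standardized entries, Tracy--Widom fluctuations are equivalent to \(x^4\Pb(|a_{11}|>x)\to0\) (Lee and Yin~\cite{leeyin}). Between the two regimes lies the case
\begin{equation}\label{critical}
\E[a_{11}]=0,\qquad\E[a_{11}^2]=1,\qquad\lim_{x\to\infty}x^4\Pb(|a_{11}|>x)=c\in(0,\infty).
\end{equation}
Here Diaconu~\cite{diaconu1} showed for symmetric laws that \(\lambda_1(n^{-1/2}A)\Rightarrow f(\zeta_c)\), with \(\Pb(\zeta_c\le x)=\exp(-cx^{-4}/2)\). Han~\cite{han} extended this to several eigenvalues and to sparse, banded and covariance models.

The work closest to ours is Diaconu~\cite{diaconu2}, which adds a rank one perturbation, again for symmetric laws. It proves
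\begin{equation}\label{old1}
\lambda_1(b_n^{-1}A+\theta vv^T)\Rightarrow\max(\theta,E_\alpha)
\end{equation}
for \(\alpha\in(0,4)\), and under (\ref{critical}),
\begin{equation}\label{old2}
\lambda_1(n^{-1/2}A+\theta vv^T)\Rightarrow
\begin{cases}
\max(F(\theta),f(\zeta_c)),&\|v\|_\infty\to0,\\
\max(f(\theta),f(\zeta_c)),&v\text{ concentrated on \(O(1)\) entries.}
\end{cases}
\end{equation}
The function \(F\) is the growth rate of a combinatorial sum, and its transition point is placed in \([1,\frac{128}{89}]\).

Each of these limits is a maximum because the perturbation and the large entries do not interact. This is no longer so when the rank is comparable to \(n\), and for smaller ranks an interaction can appear at finer scales. We give one formula that covers all of these situations.

\subsection{Results}

The standing assumption is
\begin{equation}\label{H}
\begin{gathered}
\Pb(|a_{11}|>x)\text{ is regularly varying with index }-\alpha,\quad\alpha\in(0,4],\\
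\E[a_{11}]=0\text{ if }\alpha>1,\qquad\E[a_{11}^2]=1\text{ if }\alpha>2.
\end{gathered}
\end{equation}
The second line is only a normalization, as a mean can be absorbed in the perturbation. Put
\[\sigma=\begin{cases}0,&\alpha\le2,\\1,&\alpha>2,\end{cases}\qquad\rho=\max\Big(0,\frac2\alpha-1\Big).\]
For a symmetric \(D\in\R^{n\times n}\), define
\[\varphi_D(\omega)=\omega+\sigma\tr(\omega-D)^{-1},\qquad\Ed=\Ed(D)=\inf_{\omega>\lambda_1(D)}\varphi_D(\omega),\]
where the trace is not normalized. For \(t>\Ed\), let \(\omega(t)\) be the largest solution of \(\varphi_D(\omega)=t\), and set
\[G(t)=(\omega(t)-D)^{-1},\qquad\Lambda(t)=\sum_{1\le i<j\le n}\Pb\big(a_{ij}^2G_{ii}(t)G_{jj}(t)>1\big).\]
If \(\alpha\le2\), then \(\Ed=\lambda_1(D)\) and \(G(t)=(t-D)^{-1}\). If \(\alpha>2\), then \(\Ed\) is the right edge of the free convolution of the spectral law of \(D\) with a semicircle law of variance \(n\) (\cite{biane,lehner}).

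\begin{theorem}\label{main}
Assume (\ref{H}), fix \(\delta>0\), and let \(w_n=n^{\rho+\delta}\). Let \(D=D_n\) be any deterministic symmetric matrices and \(t=t_n\ge\Ed(D)+w_n\) any deterministic numbers.

\((a)\) If \(\Lambda(t)\) stays bounded, then with probability tending to one,
\[|\{k:\lambda_k(A+D)>t\}|=|\{(i,j):i<j,\ a_{ij}^2G_{ii}(t)G_{jj}(t)>1\}|.\]

\((b)\) Whether or not \(\Lambda(t)\) is bounded, for each fixed \(k\ge1\),
\[\Pb(\lambda_k(A+D)\le t)=e^{-\Lambda(t)}\sum_{0\le l<k}\frac{\Lambda(t)^l}{l!}+o(1).\]

\((c)\) \(\Pb(\lambda_1(A+D)<\Ed(D)-w_n)=o(1)\).
\end{theorem}

As the sequences are arbitrary, \((b)\) and \((c)\) are uniform in \(D\) and \(t\). They determine the distribution function of \(\lambda_1(A+D)\) outside the window \([\Ed-w_n,\Ed+w_n]\), and we make no claim inside it. For \(\alpha>2\) and the usual scaling \(n^{-1/2}A\), the window has width of order \(n^{-1/2+\delta}\). The exponent \(\rho\) cannot be lowered for any \(\alpha\) (subsection~\ref{window}).

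The criterion in \((a)\) has a simple origin. Inserting an entry \(x\) at positions \((i,j),(j,i)\) of a matrix with resolvent \(R\) multiplies its characteristic polynomial by \((1-xR_{ij})^2-x^2R_{ii}R_{jj}\). We show that once the large entries are removed, \(R\) is close to \(G(t)\) at their positions and \(R_{ij}\) is negligible there.

The next two theorems evaluate \(\Lambda\). We begin with \(\alpha<4\).

\begin{theorem}\label{heavy}
Assume (\ref{H}) with \(\alpha\in(0,4)\).

\((a)\) Let \(B=B_n\) be deterministic and symmetric, with \(\sup_n\|B\|<\infty\) and \(\lambda_1(B)\to\theta\). Then \(\Pb(\lambda_1(b_n^{-1}A+B)\le x)\) tends to zero for \(x<\theta\), and for \(x>\theta\) it equals
\[\exp\Big(-\Big(\frac1n\sum_{i=1}^ng_i^{\alpha/2}\Big)^2\Big)+o(1),\qquad g_i=((x-B)^{-1})_{ii}.\]

\((b)\) Suppose \(\alpha>2\) and \(x^\alpha\Pb(|a_{11}|>x)\to c\in(0,\infty)\). Let \(V\in\R^{n\times r}\) be deterministic, with
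\[V^TV=I,\qquad\max_i\Big|\frac nr(VV^T)_{ii}-1\Big|\to0,\qquad\frac{r}{n^{2-4/\alpha}}\to\tau\in(0,\infty).\]
Then \(\lambda_1(r^{-1/2}V^TAV)\Rightarrow f(\zeta)\), where \(\Pb(\zeta\le y)=\exp(-\frac c2\tau^{\alpha/2}y^{-\alpha})\) for \(y>0\).
\end{theorem}

If \(B\) has rank \(o(n)\), then \(n^{-1}\sum_i|g_i-x^{-1}|\to0\), so the limit is \(\max(\theta,E_\alpha)\) as in (\ref{old1}). At full rank the eigenvectors of \(B\) matter. Jensen's inequality gives
\[\Big(\frac1n\tr(x-B)^{-1}\Big)^{\alpha/2}\le\frac1n\sum_ig_i^{\alpha/2}\le\frac1n\tr(x-B)^{-\alpha/2}\]
for \(\alpha\ge2\), and the reverse for \(\alpha\le2\). Hence, among perturbations with a given spectrum, a diagonal one makes \(\lambda_1\) asymptotically stochastically largest when \(\alpha>2\) and smallest when \(\alpha<2\). At \(\alpha=2\) the eigenvectors play no role. Part \((b)\) shows that the type of law found in \cite{diaconu1} at \(\alpha=4\) occurs for every \(\alpha\in(2,4)\).

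\begin{theorem}\label{four}
Assume (\ref{critical}). For any \(\delta>0\), uniformly in symmetric \(D\) and \(t\ge\Ed(D)+n^\delta\),
\begin{equation}\label{fourformula}
\Pb(\lambda_1(A+D)\le t)=\exp\Big(-\frac c2\Big(\sum_{i=1}^nG_{ii}(t)^2\Big)^2\Big)+o(1).
\end{equation}

\((a)\) If \(B=B_n\) is deterministic and symmetric, has rank \(o(n)\), and \(\lambda_1(B)\to\theta\in[0,\infty)\), then
\[\lambda_1(n^{-1/2}A+B)\Rightarrow\max(f(\theta),f(\zeta_c)).\]

\((b)\) Let \(\theta>1\) and \(s=1-\theta^{-2}\). Let \(\Pi\) be a deterministic orthogonal projection of rank \(r\), where \(n^\delta\le r=o(n)\) for some \(\delta>0\) and \(r^{-1}\sum_i\Pi_{ii}^2\to\iota\in[0,1]\). Put
\[X_n=\sqrt{n/r}\,\big(\lambda_1(n^{-1/2}A+\theta\Pi)-f(\theta)\big).\]
Then \(\Pb(X_n\le x)\to0\) for \(x<2\sqrt s\), and for \(y>s^{-1/2}\),
\[\Pb\Big(X_n\le sy+\frac1y\Big)\to\exp\Big(-\frac c2\Big(\frac1{\theta^2}+\frac\iota{y^2}\Big)^2\Big).\]
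\end{theorem}

By \((a)\), the function \(F\) in (\ref{old2}) can be replaced by \(f\), and the transition is at \(\theta=1\) for every \(v\). This low rank statement could also be approached by combining the arguments of \cite{han} and \cite{bcsvh}; the main novelty of Theorem~\ref{main} lies in the general \(D\) and the size of the window. As \(y\to\infty\), the limit in \((b)\) tends to \(\Pb(\zeta_c\le\theta)\), the mass of the atom at \(f(\theta)\) in \((a)\). So \((b)\) describes the inside of that atom. Localization is visible there: \(\iota=1\) for a coordinate projection, and \(\iota=0\) if \(\max_i\Pi_{ii}\to0\).

The proof of Theorem~\ref{main} truncates \(a_{ij}\) slightly below \((G_{ii}G_{jj})^{-1/2}\), a level that depends on the position, on \(D\) and on \(t\). The truncated matrix is compared with a Gaussian one if \(\alpha>2\), and with zero otherwise. The comparison takes place on the real axis, under a smooth cutoff that bounds both the norm of the resolvent and each ratio \(R_{ii}/G_{ii}\). Measuring everything relative to \(G\) is what removes all assumptions on \(D\).

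Several ingredients come from earlier work. The resampling of large entries follows Aggarwal~\cite{aggarwal} and Han~\cite{han}, and their reinsertion is the finite rank reduction used by Benaych-Georges and Nadakuditi~\cite{bgn}. The comparison is a Lindeberg argument (see Tao and Vu~\cite{taovu}) along the interpolation of Knowles and Yin~\cite{ky}. High powers of the resolvent detect the spectrum, as in \cite{bvh}. The proofs rely only on textbook facts, including Gaussian concentration and interpolation, and Potter's bounds and the uniform convergence theorem for regularly varying functions~\cite{bgt}.

From now on, ``with high probability'' means with probability tending to one, \(n\) is large, inequalities between symmetric matrices refer to quadratic forms, and \(\|\cdot\|_{HS}\) is the Hilbert--Schmidt norm. Section~\ref{method} develops the Gaussian estimates and the comparison. Sections~\ref{proofmain}--\ref{prooffour} prove Theorems~\ref{main}--\ref{four}, in this order.

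\section{Resolvents and Largest Eigenvalues}\label{method}

Subsection~\ref{gauss} treats Gaussian matrices, subsection~\ref{trunc} defines the truncation, and subsection~\ref{compare} compares the two. All three use the following properties of \(G\).

\begin{lemma}\label{det}
For \(\Ed<t<t'\),
\[0<G(t)\le\frac{I}{t-\Ed},\qquad\sigma\tr G(t)^2\le1,\qquad G(t')\le G(t)\le\frac{t'-\Ed}{t-\Ed}\,G(t').\]
\end{lemma}

\begin{proof}
This is clear for \(\sigma=0\). For \(\sigma=1\), the function \(\varphi_D\) is strictly convex on \((\lambda_1(D),\infty)\) and diverges at both ends, so it has a unique minimizer \(\omega_*\). On \([\omega_*,\infty)\) we have \(\varphi_D'(\omega)=1-\tr(\omega-D)^{-2}\in[0,1)\). Its inverse \(\omega(t)\) is therefore increasing and concave, with \(\omega(t)-\omega_*\ge t-\Ed\). This gives all the claims but the last inequality. For each eigenvalue \(\lambda\) of \(D\), the function \(\omega(t)-\lambda\) is concave and positive on \([\Ed,\infty)\), so \((\omega(t)-\lambda)/(t-\Ed)\) is nonincreasing.
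\end{proof}

\subsection{Gaussian Wigner Matrices}\label{gauss}

In this subsection \(\sigma=1\). Let \(Z\) be symmetric with independent centered Gaussian entries for \(i\le j\), of variance \(1\) off the diagonal and \(2\) on it. The first estimate interpolates the variational formula defining \(\Ed\), a special case of Lehner's formula~\cite{lehner}. The same functional serves as a regularized largest eigenvalue in \cite{alo}. For related edge bounds by other arguments, see \cite{bcsvh,cy,wlz}.

\begin{lemma}\label{gaussedge}
For every symmetric \(D\) and \(x>0\), \(\Pb(|\lambda_1(Z+D)-\Ed(D)|>2+x)\le2e^{-x^2/4}\).
\end{lemma}

\begin{proof}
The eigenvalue is a \(\sqrt2\)-Lipschitz function of independent standard normals. By Gaussian concentration, it suffices to show \(|\E[\lambda_1(Z+D)]-\Ed(D)|\le2\). For \(u>0\), let
\[\Phi_u(H)=\min_{z>\lambda_1(H)}\big(z+u\tr(z-H)^{-1}\big).\]
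Then \(\Phi_1(D)=\Ed(D)\) and \(0\le\Phi_u(H)-\lambda_1(H)\le2\sqrt{un}\). The minimizer is determined by \(u\tr R^2=1\), where \(R=(z-H)^{-1}\), and is smooth in \((u,H)\). Implicit differentiation gives \(\partial_u\Phi_u=\tr R\), \(\nabla\Phi_u=uR^2\), and
\[\nabla^2\Phi_u[X,X]=2u\tr(R^2XRX)-2u\frac{(\tr R^3X)^2}{\tr R^3}.\]
These derivatives are bounded in \(H\), since \(\|R\|\le u^{-1/2}\). For a fixed symmetric \(Q\), we have \(\E[ZQZ]=(\tr Q)I+Q\) and \(\E[(\tr QZ)^2]=2\tr Q^2\). Gaussian interpolation thus yields, with \(u=1-s\) and \(s\in(0,1)\),
\[\frac{d}{ds}\E[\Phi_{1-s}(D+\sqrt sZ)]=\E\Big[-\tr R+u\tr R\,\tr R^2+u\tr R^3-2u\frac{\tr R^6}{\tr R^3}\Big].\]
The first two terms cancel. As \(0\le\tr R^6\le(\tr R^3)^2\), the rest is at most \(u\tr R^3\le\|R\|\le(1-s)^{-1/2}\) in absolute value. The integral of this bound over \((0,1)\) is \(2\).
\end{proof}

Since \(D\) is arbitrary, we can add a spike to it and read off the resolvent.

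\begin{lemma}\label{gaussiso}
Fix \(\delta>0\), and let \(t\ge\Ed+n^\delta\), \(v\in\R^n\setminus\{0\}\). With probability \(1-O(n^{-10})\), uniformly in \(D,t,v\),
\[\lambda_1(Z+D)\le\Ed+n^{\delta/2},\qquad\Big|\frac{v^T(t-Z-D)^{-1}v}{v^TG(t)v}-1\Big|\le2n^{-\delta/2}.\]
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{gaussedge}. For the second, recall that if \(Q>0\) and \(\theta>0\), then the smallest eigenvalue of \(Q-\theta vv^T\) has the sign of \(1-\theta v^TQ^{-1}v\).

Let \(h=n^{\delta/2}\), \(t'=t\pm h\), \(\omega'=\omega(t')\) and \(D'=D+vv^T/(v^TG(t')v)\). Then \(\lambda_1(D')=\omega'\), and by interlacing,
\[\varphi_D(\omega)\le\varphi_{D'}(\omega)\le\varphi_D(\omega)+(\omega-\omega')^{-1},\qquad\omega>\omega'.\]
The slope of \(\varphi_D\) lies in \([0,1]\) on this range, so \(t'\le\Ed(D')\le\varphi_{D'}(\omega'+1)\le t'+2\). By Lemma~\ref{gaussedge}, with the stated probability, \(\lambda_1(Z+D')\) is below \(t\) for \(t'=t-h\) and above \(t\) for \(t'=t+h\). The sign rule for \(Q=t-Z-D\) turns this into
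\[v^TG(t+h)v<v^T(t-Z-D)^{-1}v<v^TG(t-h)v,\]
and Lemma~\ref{det} finishes the proof.
\end{proof}

\subsection{Weighted Truncation}\label{trunc}

Assume (\ref{H}). Fix \(\delta\in(0,1)\), write \(w=n^{\rho+\delta}\), and suppose
\begin{equation}\label{setting}
t\ge\Ed+w,\qquad\Lambda(t)=O(1).
\end{equation}
Let \(G=G(t)\) and \(d_i=G_{ii}\), so that \(0<d_i\le\|G\|\le1/w\). For a small \(\gamma\in(0,\delta/4)\), put
\[K=n^\gamma,\quad\epsilon=K^{-2},\quad\eta=w/K,\quad p=\lceil2/\gamma\rceil,\quad\beta=(1-\gamma)\alpha/2,\quad\kappa=\alpha\delta/4.\]
We require \(2\beta>1\) if \(\alpha>1\), and \(2\beta>2\) if \(\alpha>2\). Constants \(C\) may depend on \(\delta,\gamma\), the law of \(a_{11}\), the bound in (\ref{setting}), and a fixed cutoff \(\chi\) introduced below. Write \(X\prec Y\) if \(|X|\le CK^{C'}Y\) for an \emph{absolute} constant \(C'\). Since \(C'\) does not depend on \(\gamma\) or \(p\), we may and do take \(\gamma\) so small that \(K^{C'}n^{-\kappa/2}\to0\) for each of the finitely many absolute exponents below.

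Potter's bounds give \(\Pb(|a_{11}|>x)\le Cx^{-2\beta}\) for \(x>0\), and \(\Pb(|a_{11}|>x)\ge x^{-2\beta'}/C\) for \(x\ge1\), where \(\beta'=(1+\gamma)\alpha/2\). So \(S'=\sum_id_i^{\beta'}\) satisfies \(S'^2-S'\le C\Lambda(t)\), and is bounded. By H\"older's inequality,
\begin{equation}\label{S}
S:=\sum_id_i^\beta\le Cn^{1-\beta/\beta'}\le CK^2.
\end{equation}
The size of the window enters through the implication
\begin{equation}\label{gain}
0\le y_i\prec1,\quad\sum_id_iy_i\prec\frac1w\qquad\Longrightarrow\qquad\sum_id_i^\beta y_i\prec n^{-\kappa}.
\end{equation}
For \(\alpha>2\), it holds because \(d_i^\beta\le d_i\) and \(\kappa\le\delta\). For \(\alpha\le2\), we have \(\alpha/4\le\beta<1\), and
\[\sum_id_i^\beta y_i\le\Big(\sum_id_iy_i\Big)^\beta\Big(\sum_iy_i\Big)^{1-\beta}\prec w^{-\beta}n^{1-\beta}=Kn^{-\beta\delta}.\]

Let \(u_i\) be the \(i\)th coordinate vector divided by \(\sqrt{d_i}\), so that \(u_i^TGu_i=1\). For \(e=(i,j)\) with \(i<j\), set \(U_e=(u_i,u_j)\in\R^{n\times2}\) and \(J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\). For \(i=j\), set \(U_e=u_i\) and \(J=1\). With
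\[X_e=U_eJU_e^T,\qquad x_e=a_{ij}\sqrt{d_id_j},\qquad q_e=(d_id_j)^\beta,\]
we have \(A=\sum_ex_eX_e\) and
\begin{equation}\label{tail}
\Pb(|x_e|>y)\le Cq_ey^{-2\beta},\qquad y>0.
\end{equation}

Let \(\Bg=\{e:|x_e|>\epsilon\}\) be the set of big entries. Put \(\xi_e=x_e\) for \(e\notin\Bg\). For \(e\in\Bg\), let \(\xi_e\) be an independent sample from the law of \(x_e\) conditioned on \(|x_e|\le\epsilon\). The \(\xi_e\) are independent, have these conditional laws, and are jointly independent of \((\Bg,(x_e)_{e\in\Bg})\). Moreover,
\begin{equation}\label{decomp}
A=W+\sum_{e\in\Bg}(x_e-\xi_e)X_e,\qquad W=\sum_e\xi_eX_e.
\end{equation}
Apply the same procedure, with the same \(d_i\), to \(\sigma Z\) taken independent of everything else, and call the result \(W'=\sum_e\xi'_eX_e\). All the levels \(\epsilon/\sqrt{d_id_j}\) exceed \(n^{\delta/2}\). Hence \(\Pb(e\in\Bg)\le1/2\), and \(W'=\sigma Z\) with probability \(1-O(n^{-10})\).

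Both \(\xi=\xi_e\) and \(\xi=\xi_e'\) satisfy \(\E[\xi]\prec q_e\) and
\begin{equation}\label{moments}
\begin{aligned}
&\E[\xi^2]\prec q_e,&&\alpha\le2,\\
&\E[\xi^2]\le Cd_id_j,\quad\E[\xi^4]\prec q_e,\quad\E[\xi^2]-d_id_j\prec q_e\text{ for }i<j,&&\alpha>2.
\end{aligned}
\end{equation}
Indeed, integrating (\ref{tail}) gives \(\E[|x_e|^k;|x_e|\le\epsilon]\prec q_e\) for \(k>2\beta\), and \(\E[|x_e|^k;|x_e|>\epsilon]\prec q_e\) for \(0\le k<2\beta\). Combine these with \(\E[x_e]=0\) when \(\alpha>1\), and with \(\E[x_e^2]=d_id_j\) when \(\alpha>2\). The entries of \(\sigma Z\) obey (\ref{tail}) as well, so the same argument applies to them.

\subsection{Comparison under a Cutoff}\label{compare}

Fix \(z\in\R\) and an additional vector \(u_0\in\R^n\). For symmetric \(H\) with \(\lambda_1(H)<z\), let \(R=(z-H)^{-1}\), \(\ell_k=u_k^TRu_k\), and
\[\Xi(H)=\Xi_z(H)=\tr(\eta R)^p+\sum_{k=0}^n(\ell_k/K)^p,\qquad\Psi(H)=\chi(\Xi(H))\,\psi(\ell_0).\]
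Here \(\chi:[0,\infty)\to[0,1]\) is a fixed smooth function that equals \(1\) near \(0\) and vanishes on \([1,\infty)\). The function \(\psi:\R\to[0,1]\) is smooth, and its first four derivatives are \(\prec1\). If \(\lambda_1(H)\ge z\), set \(\Xi=\infty\) and \(\Psi=0\). Since \(\Xi\) diverges as \(\lambda_1(H)\uparrow z\), the function \(\Psi\) is smooth on the space of all symmetric matrices.

\begin{lemma}\label{comparison}
Under (\ref{H}) and (\ref{setting}), \(\E[\Psi(D+W)]-\E[\Psi(D+W')]\prec n^{-\kappa}\), uniformly in \(z\) and \(u_0\).
\end{lemma}

\begin{proof}
\underline{Step \(1.\)} We first introduce weights that control the derivatives. Suppose \(\Xi(H)\le2\). Then \(\|\eta R\|^p\le2\), so \(\|R\|\prec1/w\), and \(\ell_k\le2K\). Put \(\pi_0=1\) and \(\pi_k=(\ell_k/K)^{p-1}\) for \(k\ge1\). H\"older's inequality gives \(\sum_k\pi_k\le1+2n^{1/p}\prec1\). Define
\[Y=\eta^pR^{p+1}+\sum_{k=0}^n\pi_kRu_ku_k^TR,\qquad\mu_i=u_i^TYu_i.\]
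From \(\eta^pR^{p+1}\le2R\) and \((u_i^TRu_k)^2\le\ell_i\ell_k\) we get \(\mu_i\prec1\). Also,
\begin{equation}\label{traceY}
\sum_{i=1}^nd_i\mu_i=\tr Y\le\|R\|\Big(2+\sum_k\pi_k\ell_k\Big)\prec\frac1w.
\end{equation}
Set \(\mu_i=0\) if \(\Xi(H)>2\). By (\ref{gain}), every \(H\) satisfies
\begin{equation}\label{musum}
\sum_id_i^\beta\mu_i\prec n^{-\kappa}.
\end{equation}

\underline{Step \(2.\)} We claim that for every \(H\) and \(e=(i,j)\),
\begin{equation}\label{deriv}
\frac{d^l}{dx^l}\Psi(H+xX_e)\prec\mu_i(H)+\mu_j(H),\qquad1\le l\le4,\quad|x|\le2\epsilon.
\end{equation}
Suppose first that \(\Xi(H)\le2\). Write \(U=U_e\) and
\[\Gamma_\nu=U^TR^\nu U,\qquad m_\nu=\tr\Gamma_\nu,\qquad y_k=U^TRu_k.\]
Then \(m_1\le4K\), \(\|y_k\|^2\le m_1\ell_k\), and \(\eta^pm_{p+1}+\sum_k\pi_k\|y_k\|^2\le\mu_i+\mu_j\). The \(m_\nu\) are moments of a positive measure on \((0,\infty)\), so they are log-convex in \(\nu\). In particular,
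\begin{equation}\label{logconvex}
m_\nu\le m_1^{1-(\nu-1)/p}m_{p+1}^{(\nu-1)/p}\quad(1\le\nu\le p+1),\qquad m_\nu m_{\nu'}\le m_1m_{\nu+\nu'-1}\quad(\nu,\nu'\ge1).
\end{equation}
For complex \(|x|\le1/(8K)\), the resolvent of \(H+xX_e\) is
\[R(x)=R+RUMU^TR,\qquad M=xJ(I-x\Gamma_1J)^{-1},\qquad\|M\|\le\frac1{4K}.\]
This extends \(\ell_k\) and \(\Xi\) analytically to the disc. The increment \(\ell_k(x)-\ell_k=y_k^TMy_k\) has modulus at most \(\min(\ell_k,\|y_k\|^2)\), so \((\ell_k/K)^p\) changes by at most \(C\pi_k\|y_k\|^2\). Next, \(\tr R(x)^p-\tr R^p\) is a sum of \(2^p-1\) terms
\[\tr(M\Gamma_{\nu_1}\cdots M\Gamma_{\nu_l}),\qquad l\ge1,\quad\nu_1,\dots,\nu_l\ge2,\quad(\nu_1-1)+\dots+(\nu_l-1)=p.\]
By (\ref{logconvex}), each has modulus at most \(2\|M\|^lm_1^{l-1}m_{p+1}\le2m_{p+1}\). Thus
\[|\Xi(x)-\Xi(0)|+|\ell_0(x)-\ell_0(0)|\le C(\mu_i+\mu_j)\]
on the disc. By Cauchy's estimates, the first four derivatives of \(\Xi\) and \(\ell_0\) are \(\prec\mu_i+\mu_j\prec1\) for \(|x|\le2\epsilon\).

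For real \(|x|\le2\epsilon\), we have \(xX_e\le|x|m_1R^{-1}\le(8/K)R^{-1}\), and hence
\begin{equation}\label{stable}
0<R(x)\le(1-8/K)^{-1}R.
\end{equation}
So the analytic extensions agree there with the original functions, and the chain rule gives (\ref{deriv}).

Now suppose \(\Xi(H)>2\). If \(\Xi(H+xX_e)\le1\) for some \(|x|\le2\epsilon\), then (\ref{stable}) applied at that matrix would give \(\Xi(H)\le(1-8/K)^{-p}\le2\). Hence \(\Psi\) vanishes on the whole segment, and (\ref{deriv}) holds again.

\underline{Step \(3.\)} Third moments need a finer bound. Let \(\partial_e\) be the derivative in the direction \(X_e\). We show that for \(\alpha>2\) and every \(H\),
\begin{equation}\label{third}
\sum_{i<j}\sqrt{q_ed_id_j}\,|\partial_e^3\Psi(H)|\prec\frac1w.
\end{equation}
We may assume \(\Xi(H)\le2\). Each term produced by the chain rule contains a first or a third derivative of \(\Xi\) or \(\ell_0\), and its other factors are \(\prec1\). So it is enough to bound these derivatives.

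We have \(\partial_e^l\ell_k=l!\,y_k^TJ(\Gamma_1J)^{l-1}y_k\). Both diagonal entries of \(J\Gamma_1J\Gamma_1J\) contain the factor \((\Gamma_1)_{12}\), and therefore
\[|\partial_e\ell_k|+|\partial_e^3\ell_k|\prec|(y_k)_1(y_k)_2|+\|y_k\|^2|(\Gamma_1)_{12}|.\]
Since \(\partial_e\ell_k,\partial_e^2\ell_k\prec\ell_k\), the first and third derivatives of \((\ell_k/K)^p\) obey this bound multiplied by \(\pi_k\).

For the trace, \(\partial_e\tr R^p=2p(\Gamma_{p+1})_{12}\), while \(\partial_e^3\tr R^p\) is a sum of at most \(C\) terms
\[\tr(\Gamma_{\nu_1}J\Gamma_{\nu_2}J\Gamma_{\nu_3}J),\qquad\nu_1,\nu_2,\nu_3\ge1,\quad\nu_1+\nu_2+\nu_3=p+3.\]
Such a trace vanishes when the three \(\Gamma\)'s are diagonal, so each of its monomials contains an off-diagonal entry. By (\ref{logconvex}), it is \(\prec\sum_{\nu=1}^{p+1}m_{p+2-\nu}|(\Gamma_\nu)_{12}|\). For \(\nu\ge p/2\) we use \(\eta^pm_{p+2-\nu}\le2\eta^{\nu-1}m_1\). As \(\sqrt{d_id_j}(\Gamma_\nu)_{12}=(R^\nu)_{ij}\), these estimates add up to
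\begin{equation}\label{thirdpoint}
\begin{aligned}
\sqrt{d_id_j}\,|\partial_e^3\Psi|\prec{}&\sum_k\pi_k|(Ru_ku_k^TR)_{ij}|+\sum_{p/2\le\nu\le p+1}\eta^{\nu-1}|(R^\nu)_{ij}|\\
&+(\mu_i+\mu_j)|R_{ij}|+\sum_{1\le\nu<p/2}\eta^pm_{p+2-\nu}|(R^\nu)_{ij}|.
\end{aligned}
\end{equation}

Multiply by \(\sqrt{q_e}\) and sum over \(i<j\). For the first line, use \(\sum_{i,j}(d_id_j)^{\beta/2}|Q_{ij}|\le S\|Q\|_{HS}\) together with
\[\|Ru_ku_k^TR\|_{HS}\le\|R\|\ell_k\prec\frac1w,\qquad\|\eta^{\nu-1}R^\nu\|_{HS}=\frac{(\tr(\eta R)^{2\nu})^{1/2}}\eta\le\frac C\eta\quad(p\le2\nu\le2p+2).\]
For the second line, write \(m_\nu=m_\nu(i)+m_\nu(j)\) with \(m_\nu(i)=u_i^TR^\nu u_i\). By symmetry, we need only treat the terms carrying \(\mu_i\) or \(m_{p+2-\nu}(i)\), summed over all \(i,j\). Cauchy--Schwarz and \(\beta>1\) give
\[\sum_j(d_id_j)^{\beta/2}|(R^\nu)_{ij}|\le d_i^{\beta/2}\big(Sd_im_{2\nu}(i)\big)^{1/2}\prec d_im_{2\nu}(i)^{1/2}.\]
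Now \(m_2(i)\prec1\). The numbers \(m_\nu(i)\) also satisfy (\ref{logconvex}), so for \(\nu<p/2\),
\[m_{p+2-\nu}(i)m_{2\nu}(i)^{1/2}\le\|R\|^{1/2}m_{p+2-\nu}(i)m_{2\nu-1}(i)^{1/2}\le(\|R\|m_1(i))^{1/2}m_{p+1}(i)\prec\eta^{-p}\mu_i.\]
The second line of (\ref{thirdpoint}) therefore contributes \(\prec\sum_id_i\mu_i\), and (\ref{traceY}) proves (\ref{third}).

\underline{Step \(4.\)} For \(s\in[0,1]\), let \(\xi_e^s\) equal \(\xi_e\) with probability \(s\) and \(\xi_e'\) otherwise, the choices being independent. Put \(H_s=D+\sum_e\xi_e^sX_e\) and
\[h_e(x)=\Psi(H_s+(x-\xi_e^s)X_e),\qquad M_e=\max_{1\le l\le4}\,\sup_{|x|\le\epsilon}|h_e^{(l)}(x)|.\]
The function \(h_e\) is independent of \((\xi_e,\xi_e',\xi_e^s)\). Differentiating the product measure gives
\begin{equation}\label{interp}
\frac d{ds}\E[\Psi(H_s)]=\sum_e\E[h_e(\xi_e)-h_e(\xi_e')].
\end{equation}
By (\ref{deriv}), \(M_e\prec\mu_i(H_s)+\mu_j(H_s)\). These weights are all evaluated at one matrix, so (\ref{S}) and (\ref{musum}) yield
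\begin{equation}\label{Msum}
\sum_{i<j}q_eM_e+\sum_id_i^\beta M_{(i,i)}\prec n^{-\kappa}.
\end{equation}

If \(i=j\) or \(\alpha\le2\), expand \(h_e\) at \(0\) with a second order remainder. By the moment bounds, the summand in (\ref{interp}) is \(\prec d_i^\beta\E[M_e]\) when \(i=j\), and \(\prec q_e\E[M_e]\) when \(\alpha\le2\).

If \(i<j\) and \(\alpha>2\), expand with a fourth order remainder. Up to an error \(\prec q_e\E[M_e]\), the summand is
\[\tfrac16\big(\E[\xi_e^3]-\E[\xi_e'^3]\big)\E[h_e'''(0)].\]
Replacing \(h_e'''(0)\) by \(h_e'''(\xi_e^s)=\partial_e^3\Psi(H_s)\) changes the last expectation by at most \(\E|\xi_e^s|\cdot\E[M_e]\). All fourth moments are \(\prec q_e\), so the resulting error is \(\prec q_e^{3/4}q_e^{1/4}\E[M_e]\). Finally, the third moments are \(\prec\sqrt{q_ed_id_j}\) by Cauchy--Schwarz and (\ref{moments}).

By (\ref{third}) and (\ref{Msum}), the derivative (\ref{interp}) is \(\prec n^{-\kappa}\). Integration over \(s\) completes the proof.
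\end{proof}

\section{Regularly Varying Distributions with \texorpdfstring{\(\alpha\in(0,4]\)}{alpha in (0,4]}}\label{proofmain}

It is enough to prove Theorem~\ref{main} for \(\delta\in(0,1)\). Keep the notation of subsection~\ref{trunc}, and let \(N(t)\) and \(N^*(t)\) be the left and right sides of the identity in \((a)\). We will show that under (\ref{setting}),
\begin{gather}
\Pb(N(t)=N^*(t))\to1,\label{claim1}\\
\Pb(\lambda_1(A+D)<\Ed-n^{\rho+3\delta})\to0\quad\text{if }t=\Ed+w.\label{claim2}
\end{gather}

These claims imply the theorem. The first is \((a)\). For \((b)\), we may pass to a subsequence along which \(\Lambda(t)\) is bounded or tends to infinity. The count \(N^*(t)\) is a sum of independent Bernoulli variables, with total mean \(\Lambda(t)\) and individual means at most \(\Pb(|a_{11}|>w)=o(1)\). In the bounded case, \((b)\) follows from (\ref{claim1}) and the Poisson approximation.

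Suppose instead that \(\Lambda(t)\to\infty\), and let \(t^{(l)}=\Ed+2^l(t-\Ed)\). Lemma~\ref{det} and regular variation give \(\Lambda(t^{(l)})\le C\Lambda(t^{(l+1)})\), with \(C\) depending only on the law of \(a_{11}\). For fixed \(n\), \(\Lambda(t^{(l)})\to0\) as \(l\to\infty\). So for each \(L>0\) there is \(t'\ge t\) with \(L\le\Lambda(t')\le CL\). The bounded case gives
\[\Pb(\lambda_k(A+D)\le t)\le\Pb(\lambda_k(A+D)\le t')\le e^{-L}\sum_{l<k}\frac{L^l}{l!}+o(1).\]
Letting \(L\to\infty\), both sides of \((b)\) tend to zero.

For \((c)\), apply the same dichotomy at \(t=\Ed+w\). The probability in (\ref{claim2}) tends to zero by that claim if \(\Lambda(t)\) is bounded, and by \((b)\) if \(\Lambda(t)\to\infty\). As \(\delta\) is arbitrary, this is \((c)\).

Subsection~\ref{small} describes the resolvent of \(D+W\). Subsections~\ref{big} and \ref{lower} then prove (\ref{claim1}) and (\ref{claim2}).

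\subsection{Small Component: \texorpdfstring{\(W\)}{W}}\label{small}

From here on, \(R=(t-D-W)^{-1}\).

\begin{lemma}\label{iso}
Under (\ref{H}) and (\ref{setting}), uniformly in \(1\le i,k\le n\),
\begin{equation}\label{isoeq}
\Pb\big(\lambda_1(D+W)\ge t\ \text{ or }\ |u_i^T(R-G)u_k|>K^{-14}\big)\prec n^{-\kappa}.
\end{equation}
Moreover, for the choice \(u_0=u_1\), \(\Xi_t(D+W)\to0\) in probability.
\end{lemma}

\begin{proof}
Take \(z=t\) and any \(u_0\) with \(u_0^TGu_0=1\). Let \(\psi(x)\) equal \(1\) for \(|x-1|\le K^{-14}/2\) and vanish for \(|x-1|\ge K^{-14}\).

With probability \(1-O(n^{-9})\), the matrix \(D+W'\) has \(\lambda_1\le t-w/2\) and \(|\ell_k-1|\le2n^{-\delta/2}\) for all \(0\le k\le n\). For \(\sigma=1\), this follows from Lemma~\ref{gaussiso} and a union bound. For \(\sigma=0\), the resolvent of \(D+W'\) is exactly \(G\). On this event,
\[\Xi_t(D+W')\le(2n+1)(2/K)^p\le C/n,\]
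and so \(\Psi(D+W')=1\). Lemma~\ref{comparison} gives \(1-\E[\Psi(D+W)]\prec n^{-\kappa}\).

The support of \(\chi\) can be any fixed neighborhood of zero, which proves the last claim. Furthermore, outside an event of probability \(\prec n^{-\kappa}\), we have \(\lambda_1(D+W)<t\) and \(|u_0^T(R-G)u_0|\le K^{-14}\). The choice \(u_0=u_i\) gives (\ref{isoeq}) for \(i=k\). For \(i\ne k\), take \(u_0\) proportional to \(u_i\pm u_k\) and polarize.
\end{proof}

\subsection{Big Entries and Outliers}\label{big}

By (\ref{S}) and (\ref{tail}), \(\E|\Bg|\le C\epsilon^{-4}S^2\le CK^{12}\), so \(|\Bg|\le K^{13}\) with high probability. We first show that the positions of the big entries are almost orthogonal with respect to \(G\).

Let \(\hat G_{ik}=u_i^TGu_k\in[-1,1]\). For each \(i\), we have \(\sum_kd_k\hat G_{ik}^2=(G^2)_{ii}/d_i\le1/w\). Hence (\ref{gain}) and (\ref{S}) give
\[\sum_{i,k}d_i^\beta d_k^\beta\hat G_{ik}^2\prec n^{-\kappa}.\]
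List the two indices of every \(e\in\Bg\) as \(i_1,\dots,i_{2|\Bg|}\), keeping repetitions. Two places in this list come either from one \(e\) or from two distinct ones. The events \(\{e\in\Bg\}\) are independent and have probabilities \(\prec q_e\), so
\[\E\Big[\sum_{l\ne l'}\hat G_{i_li_{l'}}^2\Big]\prec(1+S^2)\sum_{i,k}d_i^\beta d_k^\beta\hat G_{ik}^2\prec n^{-\kappa}.\]
By Markov's inequality, with high probability \(|\hat G_{i_li_{l'}}|\le K^{-14}\) for all \(l\ne l'\). In particular, the listed indices are then distinct, and \(\Bg\) contains no diagonal position.

Let \(U\) be the matrix with columns \(u_{i_1},\dots,u_{i_{2|\Bg|}}\), and let \(\Gamma=U^TRU\). Since \(W\) is independent of \(\Bg\), we can condition on \(\Bg\) and apply (\ref{isoeq}) to at most \(4K^{26}\) pairs. With high probability,
\begin{equation}\label{Gamma}
\lambda_1(D+W)<t,\qquad\|\Gamma-I\|\le2K^{13}\cdot2K^{-14}=4/K.
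\end{equation}

By (\ref{decomp}), \(A-W=UTU^T\), where \(T\) is block diagonal with blocks \((x_e-\xi_e)J\), \(e\in\Bg\). Thus \(N(t)\) is the number of negative eigenvalues of \(R^{-1}-UTU^T\). By Sylvester's law of inertia, it equals the number of eigenvalues of \(R^{1/2}UTU^TR^{1/2}\) above \(1\). This matrix has the same nonzero eigenvalues as \(\Gamma^{1/2}T\Gamma^{1/2}\). A second use of Sylvester's law shows that \(N(t)\) is the number of positive eigenvalues of \(T-\Gamma^{-1}\) (zero if \(\Bg\) is empty).

By (\ref{Gamma}), \(|\xi_e|\le K^{-2}\) and Weyl's inequality, these eigenvalues can be matched within \(6/K\) to the numbers \(\pm|x_e|-1\), \(e\in\Bg\). So \(N(t)=N^*(t)\) unless \(\big||x_e|-1\big|\le6/K\) for some \(i<j\). Since \((d_id_j)^{-1/2}\ge w\to\infty\), the uniform convergence theorem gives
\[\sum_{i<j}\Pb\big(\big||x_e|-1\big|\le6/K\big)=o(1)\sum_{i<j}\Pb(|x_e|>1)=o(1)\Lambda(t)=o(1).\]
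This proves (\ref{claim1}).

\subsection{Lower Bound}\label{lower}

Let \(t=\Ed+w\). Apply Lemma~\ref{comparison} again, now with \(z=\Ed-w\), \(u_0=u_1\) and \(\psi=1\). With high probability \(\lambda_1(D+W')>z\): this follows from Lemma~\ref{gaussedge} if \(\sigma=1\), and from \(\lambda_1(D)=\Ed\) if \(\sigma=0\). Therefore
\[\E[\chi(\Xi_z(D+W))]\to0.\]
On the event \(\lambda_1(D+W)\le\Ed-2w\), we have \(0<(z-D-W)^{-1}\le3R\), and so \(\Xi_z(D+W)\le3^p\,\Xi_t(D+W)\). The right side tends to zero in probability by Lemma~\ref{iso}, and \(\chi=1\) near zero. Hence this event has probability \(o(1)\).

It remains to restore the big entries. Let \(v\) be a unit eigenvector of \(D+W\) for its largest eigenvalue. With high probability,
\[vv^T\le(t-\lambda_1(D+W))R\le3wR,\]
so that \(\|U^Tv\|^2\le3w\|\Gamma\|\le4w\). By (\ref{tail}), \(\Pb(\max_e|x_e|>n^\delta)\le CS^2n^{-2\beta\delta}\prec n^{-\kappa}\), and so \(\|T\|\le2n^\delta\) with high probability. On these events,
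\[\lambda_1(A+D)\ge\lambda_1(D+W)+v^TUTU^Tv\ge\Ed-2w-8wn^\delta\ge\Ed-n^{\rho+3\delta}.\]
This proves (\ref{claim2}), and with it Theorem~\ref{main}.

\subsection{Size of the Window}\label{window}

Let \(V\in\R^{n\times r}\) have orthonormal columns. For fixed \(A\), the eigenvalue \(\lambda_1(A-L(I-VV^T))\) decreases to \(\lambda_1(V^TAV)\) as \(L\to\infty\). So there is a deterministic \(L=L_n\ge n^2\) such that
\begin{equation}\label{compress}
D=-L(I-VV^T)\quad\text{satisfies}\quad\Pb\big(|\lambda_1(A+D)-\lambda_1(V^TAV)|>1/n\big)\le1/n.
\end{equation}

Take \(r=1\) and \(V=n^{-1/2}(1,\dots,1)^T\), so that \(V^TAV=n^{-1}\sum_{i,j}a_{ij}\). If \(\alpha>2\), this converges in law to \(N(0,2)\), while \(\Ed\ge0\). Thus Theorem~\ref{main}\((c)\) fails for every bounded window.

If \(\alpha\le2\), then \(\Ed=0\). Let the law of \(a_{11}\) be symmetric, and take \(t=n^{\rho-\delta}\) with \(\delta\in(0,1)\). Then \(G_{ii}(t)\ge1/(nt)\), and
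\[\Lambda(t)\ge\binom n2\Pb(|a_{11}|>n^{2/\alpha-\delta})\to\infty.\]
But \(\Pb(\lambda_1(A+D)\le t)\ge\Pb(V^TAV\le0)-1/n\ge1/2-1/n\), so Theorem~\ref{main}\((b)\) fails at this \(t\). In both cases, \(\rho\) cannot be replaced by a smaller number.

\section{Limiting Laws with \texorpdfstring{\(\alpha\in(0,4)\)}{alpha in (0,4)}}\label{proofheavy}

By Theorem~\ref{main}, each part of Theorem~\ref{heavy} reduces to computing \(\Ed\) and \(\Lambda\).

\subsection{Full Rank Perturbations}

Take \(D=b_nB\). We have \(0\le\Ed-\lambda_1(D)\le2\sqrt n=o(b_n)\), and \(w_n=o(b_n)\) for small \(\delta\). So \(\Ed/b_n\to\theta\), and Theorem~\ref{main}\((c)\) settles the case \(x<\theta\).

Let \(x>\theta\) and \(t=b_nx\). By Lemma~\ref{det} and Cauchy--Schwarz, \(0\le t-\omega(t)=\sigma\tr G(t)\le\sqrt n\). Hence \(b_nG_{ii}(t)=(1+o(1))g_i\) uniformly in \(i\), and the \(g_i\) stay in a compact subset of \((0,\infty)\). Since \(n^2\Pb(|a_{11}|>b_n)\to2\), the uniform convergence theorem gives
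\[\Lambda(t)=\frac{2+o(1)}{n^2}\sum_{i<j}(g_ig_j)^{\alpha/2}=\Big(\frac1n\sum_ig_i^{\alpha/2}\Big)^2+o(1).\]
Theorem~\ref{main}\((b)\) now yields Theorem~\ref{heavy}\((a)\).

\subsection{Compressions}

Take \(D\) as in (\ref{compress}). Uniformly in \(y>0\),
\[r^{-1/2}\varphi_D(y\sqrt r)=y+y^{-1}+O(1/n).\]
Thus \(\Ed/\sqrt r\to2\). Also \(w_n=o(\sqrt r)\) for small \(\delta\), so by Theorem~\ref{main}\((c)\) there is no limiting mass below \(2\).

For \(y>1\) and \(t=f(y)\sqrt r\), we get \(\omega(t)/\sqrt r\to y\) and \(G_{ii}(t)=(1+o(1))\sqrt r/(yn)\), uniformly in \(i\). Therefore
\[\Lambda(t)=(1+o(1))\frac{cn^2}2\Big(\frac{\sqrt r}{yn}\Big)^\alpha\to\frac c2\tau^{\alpha/2}y^{-\alpha}.\]
As \(\Pb(f(\zeta)\le f(y))=\Pb(\zeta\le y)\), Theorem~\ref{main}\((b)\) and (\ref{compress}) prove Theorem~\ref{heavy}\((b)\).

\section{Limiting Laws with \texorpdfstring{\(\alpha=4\)}{alpha=4}}\label{prooffour}

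Assume (\ref{critical}), let \(t\ge\Ed+n^\delta\), and write \(d_i=G_{ii}(t)\). By Lemma~\ref{det}, \(\max_id_i\le n^{-\delta}\) and \(\sum_id_i^2\le1\). Hence
\[\Lambda(t)=(c+o(1))\sum_{i<j}d_i^2d_j^2=\frac c2\Big(\sum_id_i^2\Big)^2+o(1),\]
and (\ref{fourformula}) follows from Theorem~\ref{main}\((b)\). To locate \(\omega(t)\) below, we use a consequence of convexity: if \(\lambda_1(D)<\omega_-<\omega_+\) and \(\varphi_D(\omega_-)<t<\varphi_D(\omega_+)\), then \(\omega(t)\in(\omega_-,\omega_+)\).

\subsection{Low Rank Perturbations}

Take \(D=\sqrt nB\), with \(B\) of rank \(r=o(n)\). The function
\[n^{-1/2}\varphi_D(y\sqrt n)=y+n^{-1}\tr(y-B)^{-1}\]
converges to \(y+y^{-1}\) for each \(y>\theta\). It is also at least \(y+(1-r/n)/y\) for all \(y>\lambda_1(B)\ge0\). Thus \(\Ed/\sqrt n\to f(\theta)\), and Theorem~\ref{main}\((c)\) excludes limiting mass below \(f(\theta)\).

For \(y>\max(\theta,1)\) and \(t=f(y)\sqrt n\), we have \(y_n:=\omega(t)/\sqrt n\to y\). The matrix \(\sqrt nG(t)-y_n^{-1}I\) has rank \(r\) and bounded norm, so its Hilbert--Schmidt norm is \(o(\sqrt n)\). It follows that \(\sum_id_i^2\to y^{-2}\). By (\ref{fourformula}),
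\[\Pb(\lambda_1(n^{-1/2}A+B)\le f(y))\to\exp(-cy^{-4}/2)=\Pb(f(\zeta_c)\le f(y)),\]
which proves Theorem~\ref{four}\((a)\).

\subsection{Spikes of Growing Multiplicity}

Take \(D=\theta\sqrt n\,\Pi\) and \(u=\sqrt{r/n}\to0\). For \(y>0\),
\[\frac{\varphi_D(\theta\sqrt n+y\sqrt r)-f(\theta)\sqrt n}{\sqrt r}=y+\frac1y-\frac{y+\theta u}{\theta(\theta+yu)}\to sy+\frac1y.\]
These functions are convex on \((0,\infty)\), and the limit has its unique minimum \(2\sqrt s\) at \(s^{-1/2}\). So the minima converge, that is,
\[\Ed=f(\theta)\sqrt n+(2\sqrt s+o(1))\sqrt r.\]
We use the window \(n^{\delta/4}=o(\sqrt r)\). Theorem~\ref{main}\((c)\) then gives \(\Pb(X_n\le x)\to0\) for \(x<2\sqrt s\).

For \(y>s^{-1/2}\) and \(t=f(\theta)\sqrt n+(sy+1/y)\sqrt r\), we have \(\omega(t)=\theta\sqrt n+y_n\sqrt r\) with \(y_n\to y\), and
\[d_i=\frac{\Pi_{ii}}{y_n\sqrt r}+\frac{1-\Pi_{ii}}{(\theta+y_nu)\sqrt n}.\]
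Since \(\Pi_{ii}\in[0,1]\) and \(\sum_i\Pi_{ii}=r\), the cross terms in \(\sum_id_i^2\) total \(O(u)\), and \(\sum_i(1-\Pi_{ii})^2=n+O(r)\). Hence \(\sum_id_i^2\to\iota y^{-2}+\theta^{-2}\). Substituting this in (\ref{fourformula}) proves Theorem~\ref{four}\((b)\).

\begin{thebibliography}{99}

\bibitem{aggarwal} A. Aggarwal, Bulk universality for generalized Wigner matrices with few moments, \emph{Probab. Theory Related Fields} 173 (2019).

\bibitem{alo} Z. Allen-Zhu, Z. Liao, L. Orecchia, Spectral sparsification and regret minimization beyond matrix multiplicative updates, \emph{Proc. STOC} (2015).

\bibitem{auffinger} A. Auffinger, G. Ben Arous, S. P\'ech\'e, Poisson convergence for the largest eigenvalues of heavy tailed random matrices, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45 (2009).

\bibitem{bbp} J. Baik, G. Ben Arous, S. P\'ech\'e, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, \emph{Ann. Probab.} 33 (2005).

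\bibitem{bcsvh} A. S. Bandeira, G. Cipolloni, D. Schr\"oder, R. van Handel, Matrix concentration inequalities and free probability II. Two-sided bounds and applications, arXiv:2406.11453.

\bibitem{bgn} F. Benaych-Georges, R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, \emph{Adv. Math.} 227 (2011).

\bibitem{biane} P. Biane, On the free convolution with a semi-circular distribution, \emph{Indiana Univ. Math. J.} 46 (1997).

\bibitem{bgt} N. H. Bingham, C. M. Goldie, J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{bvh} T. Brailovskaya, R. van Handel, Universality and sharp matrix concentration inequalities, \emph{Geom. Funct. Anal.} 34 (2024).

\bibitem{cdf} M. Capitaine, C. Donati-Martin, D. F\'eral, The largest eigenvalues of finite rank deformation of large Wigner matrices: convergence and nonuniversality of the fluctuations, \emph{Ann. Probab.} 37 (2009).

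\bibitem{cdff} M. Capitaine, C. Donati-Martin, D. F\'eral, M. F\'evrier, Free convolution with a semicircular distribution and eigenvalues of spiked deformations of Wigner matrices, \emph{Electron. J. Probab.} 16 (2011).

\bibitem{cy} B. Collins, Y. Yamagishi, A Sudakov--Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums, arXiv:2606.21137.

\bibitem{diaconu1} S. Diaconu, More limiting distributions for eigenvalues of Wigner matrices, \emph{Ann. Probab.} 51 (2023).

\bibitem{diaconu2} S. Diaconu, Finite rank perturbations of heavy-tailed Wigner matrices, arXiv:2208.02756.

\bibitem{geng} R. Geng, Z. He, D.-Z. Liu, G. Zou, BBP transition for deformed inhomogeneous random matrices, arXiv:2610.24796.

\bibitem{han} Y. Han, Deformed Fr\'echet law for Wigner and sample covariance matrices with tail in crossover regime, arXiv:2402.05590.

\bibitem{ky} A. Knowles, J. Yin, Anisotropic local laws for random matrices, \emph{Probab. Theory Related Fields} 169 (2017).

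\bibitem{leeschnelli} J. O. Lee, K. Schnelli, Extremal eigenvalues and eigenvectors of deformed Wigner matrices, \emph{Probab. Theory Related Fields} 164 (2016).

\bibitem{leeyin} J. O. Lee, J. Yin, A necessary and sufficient condition for edge universality of Wigner matrices, \emph{Duke Math. J.} 163 (2014).

\bibitem{lehner} F. Lehner, Computing norms of free operators with matrix coefficients, \emph{Amer. J. Math.} 121 (1999).

\bibitem{peche} S. P\'ech\'e, The largest eigenvalue of small rank perturbations of Hermitian random matrices, \emph{Probab. Theory Related Fields} 134 (2006).

\bibitem{soshnikov} A. Soshnikov, Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails, \emph{Electron. Commun. Probab.} 9 (2004).

\bibitem{taovu} T. Tao, V. Vu, Random matrices: universality of local eigenvalue statistics, \emph{Acta Math.} 206 (2011).

\bibitem{wlz} R. Wang, L. C. Lau, H. Zhou, Derandomizing matrix concentration inequalities from free probability, arXiv:2601.08111.

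\end{thebibliography}

\end{document}
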